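# A LOCALIZED CRAMÉR-RAO INEQUALITY AND AN INTEGRAL TEST FOR ADMISSIBILITY

Claude

*Autonomous unpublished manuscript*

## 1. Summary and introduction

In 1951 Hodges and Lehmann [1] showed that an estimate attaining the Cramér-Rao bound is admissible for squared error whenever a certain differential inequality for the bias has only one solution. Using the inequality of Wolfowitz [2], they extended the method to sequential rules with a bounded number of observations. They left open the question of admissibility among unbounded rules, and doubted that the method would easily handle a sum of loss and sampling cost. General sufficient conditions for one-parameter exponential families were given by Girshick and Savage [3] and by Karlin [4].

Stein [5] found that the normal sample mean is admissible in two dimensions but not in three, and Brown [6] connected this with recurrence. Brown and Hwang [7] gave a sufficient condition for general exponential families; for the sample mean it applies in dimensions one and two. In higher dimensions there are improved estimates for Poisson means [8] and for families having an integration by parts formula [9], [10]. Stein's phenomenon is absent when the sample space is finite [11], [12], [13]. The proofs of this last fact proceed step by step from the boundary of the sample space, as does the theory of Brown and Farrell [14] for Poisson and related problems.

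In section 2 we strengthen the theorem of Hodges and Lehmann. We obtain a second differential inequality, in which the square of the change in bias is divided by the probability of avoiding certain faces of the support. The theorem holds for exponential families of any dimension. It allows unbounded sequential rules, and it also allows a sampling cost, at the one rate matched to the sample size. It answers the admissibility question left open in [1].

In section 3 we show that the strengthened condition is also necessary for the sample mean in a large class of problems. Suppose that the $d$ coordinates are independent, with natural parameter space $R^d$. Let $q_j(t)$ be the probability, at natural parameter $t$, that the $j$-th coordinate is not at an end of its range. Then the sample mean is admissible for its expectation, among fixed and sequential procedures alike, if

$$
(1.1)\qquad \int_1^\infty \frac{R\,dR}{v_1(R)\cdots v_d(R)}=\infty,\qquad v_j(R)=1+\int_{-R}^R q_j(t)\,dt .
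$$

Conversely, under a regularity condition on the two ends of each range, the sample mean is inadmissible if the integral converges or if the parameter space is not $R^d$. The regularity condition is met, for example, by every density that is positive and decreases toward the ends of its range, and it permits atoms at the ends.

Thus a coordinate may count as a fraction of a dimension, or even as a logarithm of one. We give families for which (1.1) proves admissibility although the ordinary Cramér-Rao differential inequality has nonzero solutions. We also show that the converse fails without a regularity condition. We do not obtain a converse for dependent coordinates or for biased estimates.

## 2. Admissibility among fixed and sequential procedures

Let $\mu$ be a $\sigma$-finite measure on $R^d$, the *carrier*, not concentrated at one point. Suppose that its Laplace transform $e^{\psi(\theta)}$ is finite on a nonempty open convex set $D$. Let $X_1,X_2,\dots$ be independent with distribution

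$$P_\theta(dx)=e^{\theta\cdot x-\psi(\theta)}\mu(dx),\qquad \theta\in D .$$

Write $m(\theta)$ for the mean, $\Sigma(\theta)$ for the covariance matrix, and $\tau=\operatorname{tr}\Sigma>0$. We estimate a continuous function $\gamma:D\to R^d$ with loss $|\delta-\gamma|^2$. The estimate under study is $g=\bar X_n$, whose risk is $R_g=\tau/n+|m-\gamma|^2$.

A procedure consists of a stopping time $N\ge0$ and a terminal estimate $\delta$, both possibly randomized. Put $R_\delta=E_\theta|\delta-\gamma|^2$. We call the procedure a *competitor* of type I, II or III if, for all $\theta\in D$, respectively

$$
\begin{aligned}
&\text{(I)}&&N\equiv n,\quad R_\delta\le R_g;\\
&\text{(II)}&&E_\theta N\le n,\quad R_\delta\le R_g;\\
&\text{(III)}&&R_\delta+\tau E_\theta N/n^2\le R_g+\tau/n .
\end{aligned}
$$

Each type includes the preceding one. Type III corresponds to the loss $|\delta-\gamma|^2/\tau$ together with a cost $1/n^2$ per observation. We say that $g$ is *uniquely admissible* for a type if every competitor of that type has $N=n$ and $\delta=g$ almost surely.

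A hyperplane $F=\{x:v\cdot x=s\}$ will be called a *face* if

- $\mu\{v\cdot x>s\}=0$, and the restriction of $\mu$ to $F$ is neither zero nor concentrated at one point;
- $D+tv\subset D$ for $t\ge0$, and $\gamma(\theta+tv)$ tends to a continuous limit $\gamma_F(\theta)$ as $t\to\infty$.

The *problem on $F$* is that of estimating $\gamma_F$ from the distributions $P_\theta^F=P_\theta(\cdot\mid F)$.

Fix a type and a countable, possibly empty, collection of faces on each of which $g$ is uniquely admissible for that type. Let $q(\theta)$ be the probability that $\bar X_n$ lies on none of these faces. It will be convenient to write

$$\mathcal L\beta=\frac2n\operatorname{div}\beta+2(m-\gamma)\cdot\beta ,$$

and $\beta'$ for the Jacobian matrix of $\beta$.

**THEOREM 1.** *Suppose $q>0$. For every competitor of the given type, the function $\beta(\theta)=E_\theta\delta-m(\theta)$ is locally Lipschitz and satisfies, almost everywhere,*

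$$
(2.1)\qquad \frac{|\beta|^2}{q}+\mathcal L\beta\le0 .
$$

*For types I and II, if $\Sigma$ is nonsingular, it also satisfies*

$$
(2.2)\qquad |\beta|^2+\frac1n\operatorname{tr}\big(\beta'\Sigma^{-1}\beta'^{\,T}\big)+\mathcal L\beta\le0 .
$$

*If these inequalities imply $\beta\equiv0$, then $g$ is uniquely admissible for the given type.*

**PROOF.** By (III), $E_\theta N$ and $E_\theta|\delta|^2$ are locally bounded. Put $W=\sum_{i\le N}(X_i-m)$. Wald's identities, which require only $EN<\infty$ and finite variances [15], give $EW=0$ and $EWW^T=\Sigma\,EN$.

Each function $E_\theta[\delta;N=k]$ is smooth, with Jacobian $E_\theta[\delta W^T;N=k]$. The sum of the norms of these Jacobians is at most $(E|\delta|^2\,\tau EN)^{1/2}$, which is locally bounded. By dominated convergence, $E_\theta\delta$ is therefore locally Lipschitz and

$$
(2.3)\qquad E_\theta[\delta W^T]=\Sigma+\beta'\quad\text{almost everywhere.}
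$$

Projection on the components of $W$ gives, when $EN\le n$,

$$R_\delta\ge|\beta+m-\gamma|^2+\frac1n\operatorname{tr}\big[(\Sigma+\beta')\Sigma^{-1}(\Sigma+\beta')^T\big].$$

Subtracting $R_g$, we obtain (2.2).

Now let $Z_\theta=\delta-m-W/n$, so that $E_\theta Z_\theta=\beta$. From (2.3),

$$E|Z_\theta|^2=E|\delta-m|^2-\frac2n(\tau+\operatorname{div}\beta)+\frac{\tau EN}{n^2}.$$

Hence, almost everywhere,

$$
(2.4)\qquad E|Z_\theta|^2+\mathcal L\beta=\Big(R_\delta+\frac{\tau EN}{n^2}\Big)-\Big(R_g+\frac\tau n\Big)\le0 .
$$

We next show that $Z_\theta$ vanishes when $\bar X_n$ lies on a face $F$ of the collection. Put $\theta_t=\theta+tv$ and $p_t=P_{\theta_t}(F)$. Then $P_{\theta_t}(\cdot\mid F)=P^F_\theta$. By dominated convergence, $p_t\to1$, and $m(\theta_t)$ and $\tau(\theta_t)$ tend to their values under $P_\theta^F$. Moreover

$$R_\delta(\theta_t)\ge\sum_k p_t^k\,E_\theta^F\big[|\delta-\gamma(\theta_t)|^2;N=k\big],\qquad E_{\theta_t}N\ge\sum_kp_t^k\,P_\theta^F(N>k).$$

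By Fatou's lemma the procedure is a competitor of the same type in the problem on $F$. There it must coincide with $g$. Consequently $N=n$ and $\delta=\bar X_n$ almost surely on the event $X_1,\dots,X_n\in F$. This is the event $\bar X_n\in F$, and on it $Z_\theta=0$.

Schwarz's inequality now gives $|\beta|^2\le q\,E|Z_\theta|^2$, and (2.1) follows from (2.4).

Finally, suppose $\beta\equiv0$. By (2.4), $Z_\theta=0$ almost surely for almost every $\theta$. Choose two such values $\theta,\theta^*$ with different means. The corresponding distributions of the stopped sample are equivalent, and

$$Z_\theta-Z_{\theta^*}=(N/n-1)\,[m(\theta)-m(\theta^*)].$$

Hence $N=n$, and then $\delta=g$. ∎

The function $q$ is continuous, and is either everywhere positive or identically zero. In the latter case the argument on the faces already proves unique admissibility.

**COROLLARY 1.** *Suppose $n(m-\gamma)=\nabla\log\pi$ for a positive function $\pi$. If there are Lipschitz functions $\chi_k$ with compact support in $D$ such that $\chi_k\to1$ pointwise and $\int|\nabla\chi_k|^2\pi q\,d\theta\to0$, then $g$ is uniquely admissible for the given type.*

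**PROOF.** We have $\pi\mathcal L\beta=(2/n)\operatorname{div}(\pi\beta)$. Multiply (2.1) by $\pi\chi_k^2$, integrate by parts, and use Schwarz's inequality. This gives

$$\int\chi_k^2\,\frac{\pi|\beta|^2}q\le\frac{16}{n^2}\int|\nabla\chi_k|^2\pi q .$$

By Fatou's lemma, $\beta\equiv0$. ∎

**COROLLARY 2.** *With $\pi$ as in corollary 1, the same conclusion holds in each of the following cases:*

(a) *$d=1$, and $\int dt/\pi(t)$ diverges at both ends of $D$;*

(b) *$D=R^d$, and $\sum_k4^k/V(2^k)=\infty$, where $V(R)=\int_{[-R,R]^d}\pi q\,d\theta$.*

**PROOF.** In case (a) take $\chi_k(t)=\big(1-k^{-1}|\int_{t_0}^t du/\pi(u)|\big)_+$. The integral in corollary 1 is at most $2/k$.

In case (b) choose $k'$ so that $s=\sum_{i=k}^{k'}4^i/V(2^i)\ge k$. Let $\chi_k$ be a function of $\max_j|\theta_j|$ which equals 1 up to $2^{k-1}$ and decreases linearly by $4^i/[sV(2^i)]$ on $[2^{i-1},2^i]$, for $k\le i\le k'$. The integral is at most $4/s$. ∎

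**Remarks.** (i) Under the usual regularity conditions, an estimate can attain the Cramér-Rao bound everywhere only in an exponential family, of which it is a natural statistic [16]. Since $\gamma$ is arbitrary, the case $d=1$ is thus the setting of [1]. For type I, (2.2) is exactly the inequality in their theorem 1.

(ii) Let $\gamma=m$ and $D=R^d$. Projecting $\delta$ orthogonally on $F$ lowers the loss in the problem on $F$ by the squared distance from $\delta$ to $F$. Unique admissibility on $F$ therefore follows from that in the corresponding problem of dimension $d-1$. This permits an induction on the dimension.

(iii) Information inequalities valid almost everywhere for sequential estimates are due to Simons and Woodroofe [17]. The use of faces is borrowed from the stepwise arguments of [11], [12], [14]. Condition (a) is Karlin's, and the cutoff functions in (b) come from the usual volume test for recurrence [18]. The new step is to retain the factor $q$ in (2.1), which allows that test to succeed above dimension two.

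*Problem 1.* We return to the five problems of [1], using no faces. For the unbiased estimates of the normal, Poisson and binomial means, $D=R$ and $\pi=1$.

Estimating $m$ by $c\bar X_n+c'$ is equivalent to estimating $\gamma=(m-c')/c$ by $\bar X_n$. For the minimax estimate of a binomial probability $p$ this gives $D=R$ and $\pi=[p(1-p)]^{\sqrt n/2}\le1$. For the estimate $\sum X_i/(n+2)$ of a chi-square scale it gives $D=(-\infty,0)$ and $\pi=|t|$.

Corollary 2(a) applies each time. All five estimates are therefore admissible among all sequential procedures with $E_\theta N\le n$, bounded or not. For the normal mean, sequential admissibility results go back to Blyth [19].

*Problem 2.* Let $\mu$ have finite support spanning $R^d$, and let $\gamma=m$. The coordinates may be dependent. For $d\ge2$ use the facets of the convex hull. Each of the finitely many interior values of $\bar X_n$ has probability at most $Ce^{-c|\theta|}$, so $V(R)$ is bounded. By corollary 2 and induction, $\bar X_n$ is uniquely admissible for type III in every dimension.

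## 3. A necessary and sufficient condition for independent coordinates

From now on $\gamma=m$ and $\mu=\mu_1\times\cdots\times\mu_d$, where no $\mu_j$ is concentrated at one point. We take $D=D_1\times\cdots\times D_d$, where $D_j$ is the interior of the natural parameter space of $\mu_j$.

When discussing one coordinate we drop the subscript. We write $l<r$ for the ends of its convex support, and $q(t)=P_t(l<X<r)$. The letters $C,c$ denote positive constants whose values may change.

The left end is called *regular* if one of the following holds.

(A) $D$ is bounded below, and $\mu(B-1)\le C\mu(B)$ for all Borel sets $B$ in some half-line $(-\infty,b)$.

(B) $D$ is unbounded below, and $q$ is integrable at $-\infty$.

(C) $D$ is unbounded below, and on some interval $(l,x_0)$ the carrier has a positive density $\varphi$ such that

$$\varphi(x-y)\le C\varphi(x),\qquad 0\le y\le1,\ x<x_0,\qquad\text{if } l=-\infty;$$

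$$\varphi(l+y)\le C(x/y)^\rho\,\varphi(l+x),\qquad 0<y<x<x_0-l,\qquad\text{if } l>-\infty .$$

Here $0\le\rho<1$, and an atom at $l$ is allowed.

Regularity of the right end is defined by reflection. A carrier is *regular* if both ends are regular, or if it is the Poisson carrier. Nothing is assumed away from the ends.

An end is regular if near it there is a positive density that is nonincreasing toward the end, or one that is asymptotic to a multiple of a power of the distance from a finite end. The normal, gamma, beta and negative binomial carriers are regular, as are all carriers with finite support.

With $v_j$ as in (1.1), consider the condition

$$
(3.1)\qquad D=R^d\quad\text{and}\quad\sum_{k\ge0}\frac{4^k}{v_1(2^k)\cdots v_d(2^k)}=\infty .
$$

Since the $v_j$ are increasing, the series diverges exactly when the integral in (1.1) does.

**THEOREM 2.** (a) *If (3.1) holds, then for every $n$ the sample mean is uniquely admissible for types I, II and III.*

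(b) *If every $\mu_j$ is regular and (3.1) fails, then for every $n$ some estimate based on $n$ observations has smaller risk than the sample mean at every $\theta$.*

For regular carriers, therefore, the three kinds of admissibility are equivalent to (3.1), and none depends on $n$. We prepare for part (b) with two lemmas on a single coordinate. Primes denote derivatives in $t$. We shall use

$$K_t(z)=\frac d{dt}P_t(X>z)=E_t[m-X;\,X\le z]=\iint_{x\le z<x^*}(x^*-x)\,P_t(dx)P_t(dx^*),$$

which is positive for $l<z<r$.

**LEMMA 1.** *If $D\ne R$ and the carrier is regular, there is a bounded statistic $f$ with $0<E_tf^2\le C(E_tf)'$ for all $t\in D$.*

**PROOF.** By reflection we may assume that $t_+=\sup D<\infty$, so that $r=\infty$. Fix $t_1\in D$. Choose $b>m(t_1)$ so that $\mu(B+1)\le C_0\mu(B)$ for $B\subset(b,\infty)$.

Let $s$ be the density of $B\mapsto\mu(B+1)$ with respect to $\mu$ on $(b,\infty)$, and zero elsewhere. Then $0\le s\le C_0$ and $E_ts=e^{-t}P_t(X>b+1)$. Put $f=M1_{\{x>b\}}-s$, where $M>C_0$.

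For $t\le t_1$,

$$(E_tf)'=E_t[f(X)(X-m)]\ge[b-m(t_1)]\,E_tf^2/M .$$

For $t_1\le t<t_+$,

$$(E_tf)'=MK_t(b)-e^{-t}K_t(b+1)+e^{-t}P_t(X>b+1).$$

The double integral for $K_t$ shows that

$$K_t(b+1)\le\Big[1+\frac{P_t(b<X\le b+1)}{P_t(X\le b)}\Big]K_t(b),$$

and the bracket is bounded on $[t_1,t_+)$. For large $M$ we thus have $(E_tf)'\ge e^{-t_+}P_{t_1}(X>b+1)>0$ on this interval. Since $f$ is bounded, the lemma follows. ∎

**LEMMA 2.** *Suppose that $D=R$, the carrier is regular, and $v$ is unbounded. Then for all large $k$ there are statistics $a_k\ge0$ and $B_k$, with $E_ta_k>0$, such that*

$$
(3.2)\qquad a_k\le \frac C{v(2^k)},\qquad a_k\le Ca_{k+1},\qquad|B_k|\le C2^ka_{k+1},
$$

$$
(3.3)\qquad (E_tB_k)'\ge E_ta_k-E_ta_{k+1}\quad\text{for all }t .
$$

**PROOF.** Consider first the Poisson case. Let $H(x)=\sum_{1\le i\le x}1/i$, and let $n_k$ be the least integer with $H(n_k)\ge2^k$. Put

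$$a_k=\frac{1_{\{1\le x\le n_k\}}}{H(n_k)},\qquad A_k=\min\Big(\frac{H(x)}{H(n_k)},1\Big),\qquad B_k=A_k-A_{k+1}.$$

We have $(E_tA_k)'=E_t\big[X\{A_k(X)-A_k(X-1)\}\big]=E_ta_k$, which gives (3.3). The bounds (3.2) follow from $2^k\le H(n_k)\le2^k+1$ and $v(R)\le1+2R$.

In all other cases each end satisfies (B) or (C), and at least one satisfies (C). Since $D=R$, the measure $\mu$ is finite and has moments of all orders.

Choose $0<\eta<1$ and, for each end of type (C), a point $z$ such that $[z-3\eta,z+3\eta]$ lies in the interval where the density condition holds. Choose $b_-<b_+$ in $(l,r)$ so that $(b_-,b_+)$ contains these intervals. Put $e(t)=K_t(b_-)+K_t(b_+)$. We claim that

$$
(3.4)\qquad P_t(b_-<X\le b_+)+K_t(z)\,|t|\,e^{\eta|t|}\le Ce(t).
$$

By continuity and symmetry it is enough to consider $t\to+\infty$. Then $m(t)\to r>b_+$, so

$$e(t)\ge(m-b_+)P_t(X\le b_+)\ge c(1+|m|)P_t(X\le b_+).$$

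Also $P_t(X\le b_+)\ge ce^{(z+2\eta)t-\psi(t)}$, while $K_t(z)\le C(1+|m|)e^{zt-\psi(t)}$. This proves (3.4).

*Construction at one end.* Suppose the left end is of type (C). For $k\ge1$ let $y_k=2^{-k}\eta$. Define $\kappa_k$ to be zero off $[y_k,\eta]$, and on that interval set

$$\kappa_k(y)=\begin{cases}\varphi(l+y)&\text{if there is an atom at }l,\\ y_k/y^2&\text{otherwise.}\end{cases}$$

Put $I_k=\int\kappa_k(y)\,dy/y$. In both cases $\kappa_k\le2\kappa_{k+1}$. In both cases, too, $\kappa_k$ has on $(0,\eta]$ a nonincreasing majorant whose integral is bounded in $k$, namely $Cy^{-\rho}$ or $y_k/\max(y,y_k)^2$. We also have

$$
(3.5)\qquad I_k\le I_{k+1}\le CI_k,\qquad\int|\kappa_{k+1}-\kappa_k|\le Cy_k(I_{k+1}-I_k),\qquad\int_{-2^k}^0q\le CI_k .
$$

When there is no atom, these follow from $I_k=(2^k-2^{-k})/2\eta$.

When there is an atom, the middle inequality is immediate, and

$$I_{k+1}-I_k=\int_{y_k}^{2y_k}\varphi(l+y/2)\,\frac{dy}y\le CI_k .$$

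For the last inequality, note that $q(-t)\le C\int_{x>l}e^{-t(x-l)}\mu(dx)$ for $t\ge0$. Hence

$$\int_{-2^k}^0q\le C+CI_k+C2^k\int_0^{y_k}\varphi(l+y)\,dy .$$

By (C), the last term is at most $C\varphi(l+x)$ for every $x\in[y_k,2y_k]$. Integrating this bound against $dx/x$ shows that the term is at most $CI_k$. Since $I_k\ge I_1>0$, (3.5) is proved.

Let $\nu$ be the restriction of $\mu$ to $(-\infty,z]$, and let $\varphi_0=\varphi1_{(l,z]}$. For $l<x\le z+\eta$ and $0<y\le\eta$,

$$
(3.6)\qquad\int_0^y\varphi_0(x-u)\,du\le Cy\,\varphi(x).
$$

This is immediate if $l=-\infty$. If $l$ is finite, put $s=x-l$ and use $\varphi(x-u)\le C[s/(s-u)]^\rho\varphi(x)$. The average of $[s/(s-u)]^\rho$ over any initial segment of $(0,s)$ is at most $1/(1-\rho)$, which gives (3.6).

Writing the majorant of $\kappa_k$ as a mixture of indicators of intervals $(0,y)$, we conclude that $\varphi_0*\kappa_k\le C\varphi$ on $(l,z+\eta]$. An atom at $l$ adds at most $\mu\{l\}\varphi$ to the convolution $\nu*\kappa_k$.

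Put $\tilde\kappa_k(y)=\kappa_k(y)/y$, and define

$$u_k=\frac{\nu*\kappa_k}\varphi,\qquad U_k=\frac{\nu*\tilde\kappa_k}\varphi+I_k1_{\{x>z\}},$$

the quotients being zero off $(l,z+\eta]$. Then $0\le u_k\le C$ and $u_k\le2u_{k+1}$, and the quotient in $U_k$ lies between $0$ and $u_k/y_k$. With $w(t)=P_t(X\le z)$ we have

$$E_tu_k=w(t)\int e^{ty}\kappa_k(y)\,dy,\qquad E_tU_k=I_k+w(t)\int\frac{e^{ty}-1}y\,\kappa_k(y)\,dy .$$

Thus $(E_tU_k)'=E_tu_k+r_k(t)$, where

$$r_k(t)=-K_t(z)\int\frac{e^{ty}-1}y\,\kappa_k(y)\,dy .$$

Since $|e^{ty}-1|/y\le|t|e^{\eta|t|}$, (3.4) and (3.5) give

$$
(3.7)\qquad |r_k|\le Ce(t),\qquad|r_{k+1}-r_k|\le Cy_k(I_{k+1}-I_k)\,e(t).
$$

*Joining the ends.* Denote the quantities just defined by $u_k^-,U_k^-,I_k^-,r_k^-$. If the right end is of type (C), apply the construction to $-X$ and put

$$u_k^+(x)=u_k(-x),\qquad I_k^+=I_k,\qquad U_k^+(x)=I_k-U_k(-x).$$

Again $(E_tU_k^+)'=E_tu_k^++r_k^+$, and (3.7) holds. At an end of type (B), set all these quantities equal to zero.

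For a constant $M$ to be chosen, define

$$\Lambda_k=I_k^-+I_k^++2M,\qquad a_k=\frac{u_k^-+u_k^++1_{(b_-,b_+]}}{\Lambda_k},$$

$$A_k=\frac{U_k^-+U_k^++M\big(1_{\{x>b_-\}}+1_{\{x>b_+\}}\big)}{\Lambda_k},\qquad B_k=A_k-A_{k+1}.$$

By (3.5), $v(2^k)\le C\Lambda_k$ and $\Lambda_{k+1}\le C\Lambda_k$. This proves the first two bounds in (3.2). For the third, observe that

- $0\le A_k\le a_k/y_k$ when $x\le b_-$;
- $0\le1-A_k\le a_k/y_k$ when $x>b_+$;
- $|A_k|\le C/(y_k\Lambda_k)\le Ca_k/y_k$ when $b_-<x\le b_+$.

It remains to prove (3.3). We have $(E_tA_k)'=E_ta_k+e_k/\Lambda_k$, where

$$e_k=Me(t)+r_k^-+r_k^+-P_t(b_-<X\le b_+).$$

By (3.4), (3.7) and the bound $y_kI_k\le\int\kappa_k$, there is a constant $C_1$, independent of $M$ and $k$, such that

$$e_k\ge(M-C_1)e(t),\qquad e_{k+1}-e_k\le C_1y_k(\Lambda_{k+1}-\Lambda_k)e(t),\qquad y_k\Lambda_k\le C_1+2My_k .$$

Take $M=2(C_1+C_1^2)$, and take $k$ so large that $4C_1y_k\le1$. Then $M-C_1\ge C_1y_k\Lambda_k$, whence

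$$e_k(\Lambda_{k+1}-\Lambda_k)\ge\Lambda_k(e_{k+1}-e_k).$$

This says that $e_k/\Lambda_k\ge e_{k+1}/\Lambda_{k+1}$, which is (3.3). ∎

**PROOF OF THEOREM 2.** (a) We use induction on $d$, for type III. The case $d=1$ is corollary 2(a) with $\pi=1$.

Let $d\ge2$. Since $v_j\ge1$, condition (3.1) remains true when a coordinate is deleted. By remark (ii), we may use as faces all hyperplanes on which one coordinate is at an end that carries an atom.

The mean of $n$ observations on coordinate $j$ can avoid both ends only if some observation does so, or if both ends occur in the sample. This has probability at most

$$nq_j(t)+n^2P_t\{l_j\}P_t\{r_j\}.$$

The second term is zero unless both ends are atoms, and in that case it is at most $Ce^{-(r_j-l_j)|t|}$. By independence, $V(R)\le C\prod_jv_j(R)$, and corollary 2(b) applies.

(b) It suffices to find a bounded vector statistic $f$ of one observation such that

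$$
(3.8)\qquad E_\theta|f|^2\le C_2\operatorname{div}E_\theta f\quad\text{and}\quad\operatorname{div}E_\theta f>0\qquad\text{for all }\theta .
$$

Indeed, the risk of $\bar X_n-\epsilon f(X_1)$ minus that of $\bar X_n$ is

$$\epsilon^2E|f|^2-\frac{2\epsilon}n\operatorname{div}Ef ,$$

which is negative for $\epsilon=1/(nC_2)$.

If some $D_j\ne R$, lemma 1 provides the $j$-th component of $f$, and we take the other components to be zero.

Suppose then that $D=R^d$ and that the series in (3.1) converges. Discard the coordinates for which $v_j$ is bounded, setting their components of $f$ equal to zero. The series still converges, so some coordinates remain. Lemma 2 applies to all of them for $k\ge k_0$, say. With products taken over the remaining coordinates, put

$$V_k=\prod_jv_j(2^k),\qquad T_k(x)=\prod_ja_{j,k}(x_j),\qquad c_k=2^k\sum_{i\ge k}\frac{2^i}{V_i},\qquad\Phi_k=\sum_{i=k_0}^kc_i .$$

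Then $T_k\le C/V_k$. The $\Phi_k$ are bounded, because $\sum c_k\le2\sum4^i/V_i$. Define

$$f_i(x)=\sum_{k\ge k_0}\Phi_k\,B_{i,k}(x_i)\prod_{j<i}a_{j,k+1}(x_j)\prod_{j>i}a_{j,k}(x_j).$$

By (3.2), the $k$-th term is at most $C2^kT_{k+1}$ in absolute value, so the series converges uniformly. Since $\partial E_\theta f_i/\partial\theta_i$ is the covariance of $f_i$ with the $i$-th coordinate, it may be calculated term by term.

Apply (3.3) and sum over $i$. The products telescope, and summation by parts gives

$$\operatorname{div}E_\theta f\ge\sum_k\Phi_k\,(E_\theta T_k-E_\theta T_{k+1})=\sum_kc_kE_\theta T_k>0 .$$

On the other hand,

$$|f|^2\le C\Big(\sum_k2^kT_k\Big)^2\le2C\sum_k2^kT_k\sum_{i\ge k}2^iT_i\le C'\sum_kc_kT_k .$$

Taking expectations, we obtain (3.8). ∎

The construction is modeled on the flows of finite energy used to prove transience [20]. Lemma 2 makes such a flow, up to errors of the right sign, the expectation of a statistic.

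*Problem 3.* Suppose that each carrier is regular and has at least one end without an atom, an infinite end counting as such. If $D_j=R$, then $q_j\to1$ in the direction of that end, so $v_j(R)$ is of order $R$. Hence the sample mean is admissible if and only if $D=R^d$ and $d\le2$. In particular, Stein's phenomenon occurs for any three independent families with densities that are positive and nonincreasing toward the ends of their ranges. The three families need not be alike.

*Problem 4.* For $\alpha>0$ let $\mu^\alpha$ consist of unit atoms at 0 and 1, together with the density $[x(1-x)]^{\alpha-1}$ between them. This carrier is regular, and $q(t)$ is of order $(1+|t|)^{-\alpha}$. Thus $v(R)$ is of order $R^{1-\alpha}$, $\log R$ or $1$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

Take any finite collection of independent coordinates that are normal, Poisson, or of this kind. Give weight 1 to each normal or Poisson coordinate, and weight $(1-\alpha)_+$ to each coordinate with carrier $\mu^\alpha$. By theorem 2, the sample mean is admissible if and only if either

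- the total weight is less than 2, or
- the total weight equals 2 and at most one coordinate has $\alpha=1$.

For $d$ copies of $\mu^\alpha$ with $\alpha<1$, the condition is $d\le2/(1-\alpha)$. For $\alpha\ge1$ the sample mean is admissible in every dimension. Two normal coordinates together with one copy of $\mu^1$ give admissibility, but with two copies they do not.

Inequality (2.2) alone does not yield these results. For $\mu^1$ the variance is at least $c(1+|t|)^{-3}$. Take $d\ge4$ copies, put $\omega=(1+|\theta|^2)^{1/2}$, and let $\beta=-\epsilon\theta/\omega^3$. Then $\operatorname{div}\beta\le-\epsilon\omega^{-3}$, while the first two terms of (2.2) are at most $C\epsilon^2\omega^{-3}$. So (2.2) has nonzero smooth solutions, although the sample mean is admissible.

*Problem 5.* Finally we show that regularity cannot simply be omitted from theorem 2(b). Let every carrier put mass $e^{-|x|^3}$ on each integer $x$. Then $D=R^d$ and $q_j\equiv1$, so (3.1) fails for $d\ge3$. Nevertheless the sample mean is uniquely admissible for type II in every dimension.

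Let $R=3k^2+1$, where $k$ is a positive integer. The concave function $Rx-|x|^3$ drops by $3k$ as $x$ moves from $k$ to $k\pm1$. Hence the variance $\sigma^2(t)$ satisfies $\sigma^2(\pm R)\le\epsilon=Ce^{-3k}$.

For any set $S$ of coordinates, completing the square in (2.2) gives

$$|\beta|^2+\frac2n\sum_{j\in S}\frac{\partial\beta_j}{\partial\theta_j}\le\frac1n\sum_{j\notin S}\sigma^2(\theta_j)\quad\text{almost everywhere.}$$

Integrate over $[-R,R]^S$. The resulting inequality holds for all values of the other coordinates, by continuity.

Let $M_i$ be the largest mean value of $|\beta|^2$ on an $i$-dimensional face of the cube $[-R,R]^d$. We obtain

$$M_0\le d\epsilon,\qquad R^2M_i\le d\epsilon R^2+2d\,(R^2M_{i-1})^{1/2}.$$

For large $k$ it follows that $R^2M_d\le C(\epsilon R^2)^{2^{-d}}$. The integral of $|\beta|^2$ over the cube is therefore at most $CR^{d-2}(\epsilon R^2)^{2^{-d}}$, which tends to zero as $k\to\infty$. Thus $\beta\equiv0$, and theorem 1 applies.
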